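# Asymptotic Normality of the Global Error in Convex Regression and Log-Concave Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex least squares and the log-concave maximum likelihood estimator are two basic ways to learn a function without a tuning parameter. Their rates of convergence and their limit laws at a single point are well understood. However, central limit theorems for the overall error, available for monotone estimators since 1985, have had no counterpart at a curved target under convexity. In this paper we prove such theorems in one dimension. The $\ell_p$ loss of convex regression is asymptotically normal for $1\le p<9/4$, and this range is sharp. The total variation error of the log-concave estimator has Gaussian fluctuations of order $n^{-1/2}$, with a variance that does not depend on the density. Both results follow from a deterministic inequality showing that a convex fit is almost unaffected by distant data.

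## I. Introduction

Shape constraints let a learner estimate a regression function or a density without choosing a bandwidth or a penalty. Under convexity or log-concavity, the error is known to be of order $n^{-2/5}$, and its limit distribution at a fixed point has been identified [1]–[9]. Performance, however, is usually measured by a loss accumulated over the whole domain. For monotone estimators, this loss has an exact leading constant and Gaussian fluctuations [10]–[13]. It is natural to ask whether the same holds under convexity.

Pointwise limit laws do not answer the question. One must also show that errors at different locations are nearly independent, and approximate them to a relative accuracy finer than the fluctuations of their sum. In the monotone case, this is done through a formula for the inverse of the estimator. No such formula is available for convex fits.

We use instead the sparse structure of the fit. A convex fit is a linear spline whose knots are selected by the data. Its twice-integrated residual is nonnegative and vanishes at those knots. Two fits to different data may select different knots, but the difference of their residuals must then vanish between a knot of one and a knot of the other. These zeros force the effect of a perturbation to decay rapidly with distance.

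**Contributions:** We give what are, as far as we know, the first central limit theorems for the global error of these estimators at a curved target.

- Proposition 1 bounds the response of a convex fit to a perturbation that is small nearby and essentially unrestricted far away.
- Theorem 1 gives the exact first-order risk and the limit law of the $\ell_p$ loss in convex regression for $1\le p<9/4$. It also shows that the limit law fails for every $p\ge 9/4$.
- Theorem 2 gives the limit law of the $L_1$ error of the log-concave maximum likelihood estimator (MLE) over the whole line.

In both theorems, the limiting variance is proved to be strictly positive.

## II. Related Work

Asymptotic normality of the $L_1$ error of the Grenander estimator was found by Groeneboom [10] and proved in full by Groeneboom, Hooghiemstra and Lopuhaä [11]. Kulikov and Lopuhaä [12] extended it to $L_p$ for $p<5/2$. Durot [13] treated general monotone models, and Lopuhaä and Musta [14] treated smoothed estimators. We borrow from this literature the overall plan of strong approximation followed by blocking. The proofs in [10]–[13] rest on the switching relation, whose absence under convexity is noted in [15].

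Under convexity and log-concavity, prior work provides pointwise limits [1]–[3], uniform rates [4], [5], and global rates [6]–[9]. With Gaussian noise, the least squares error concentrates around an implicitly defined value [16]. Normal approximations for Gaussian projections onto cones [17] cover the squared loss at an affine target.

Two of our tools are adapted from elsewhere. The midpoint argument in Lemma 1 comes from [2]. The exponentially weighted energy estimate in Proposition 1 is a standard technique for elliptic equations [18].

## III. Problem Formulation

### A. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line and never depend on $n$. The notation $\tilde O(\cdot)$ hides powers of $\log n$. Throughout, $W$ is a two-sided standard Brownian motion.

*The invelope* [1, Theorem 2.1]. Let $Y(t)=\int_0^tW+t^4$. There is an almost surely unique random function $H\ge Y$ on $\mathbb R$ such that $H''$ is convex and $\int(H-Y)\,dH'''=0$. We write
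$$\zeta(t)=H''(t)-12t^2,\qquad \mu_p=\mathrm E|\zeta(0)|^p .$$

*Strong approximation* [19]. Let $\xi_i$ be i.i.d. and centered, with variance $\sigma^2$ and a finite exponential moment. They can be coupled with a Brownian motion $B$ so that
$$\sup_{s\le n}\Big|\sum_{i\le s}\xi_i-\sigma B(s)\Big|\le C\log n$$
with probability at least $1-n^{-10}$. With the same probability, the empirical distribution function $F_n$ of a continuous $F$ can be coupled with a Brownian bridge $B^\circ$ so that $\sup|F-F_n-n^{-1/2}B^\circ(F)|\le Cn^{-1}\log n$.

We also use two elementary facts.

**(E1)** Suppose $v''\ge-K$ on $[t-3r,t+3r]$, and every subinterval of length $r$ contains a point where $|v|\le Kr^2$. Then $|v(t)|\le CKr^2$ and $|v'(t\pm)|\le CKr$.

To see this, pick such a point in each of $[t-3r,t-2r]$, $[t-r,t]$, $[t,t+r]$ and $[t+2r,t+3r]$. Between the middle two points, the slope of the convex function $v(s)+K(s-t)^2/2$ lies between the slopes of the two outer chords.

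**(E2)** If $v''\le-K<0$ on an interval of length $D$, then $\int v^2\ge cK^2D^5$ on that interval.

This follows by squaring and integrating the second difference of step $D/4$. The same argument applies to sequences of length $D\ge 8$.

### B. Estimation Models

**1. Convex regression.** We observe $y_i=f(x_i)+\xi_i$ at $x_i=i/n$, $1\le i\le n$. The $\xi_i$ are as above, with $\sigma>0$. We assume that $\kappa=f''/24$ is positive on $[0,1]$ and Hölder continuous with exponent $\beta\in(1/2,1]$. The estimator $\hat f$ minimizes $\sum_i(y_i-g(x_i))^2$ over convex $g$, and is linear between design points. Its loss is
$$L_{n,p}=\frac1n\sum_{i=1}^n|\hat f(x_i)-f(x_i)|^p .$$

**2. Log-concave density estimation.** We observe $n$ independent samples from a density $f=e^{-V}$ on $\mathbb R$. We assume that $\kappa=V''/24$ is Lipschitz and lies between two positive constants. The estimator $\hat f=e^{-\hat V}$ is the MLE over log-concave densities, and $\hat F$ is its distribution function.

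We need two known properties of the MLE. On the convex hull of the sample, $\int_{-\infty}^x(F_n-\hat F)$ is nonnegative and vanishes at the knots of $\hat V$ [4, Theorem 2.4]. Also, $\mathrm E\int(\hat f^{1/2}-f^{1/2})^2=O(n^{-4/5})$ [9].

## IV. Localization of Convex Fits

### A. Fits and Their Knots

After rescaling, both estimators and the invelope satisfy the same conditions. Let $I\ni0$ be an open interval, and let $N:I\to\mathbb R$ be right-continuous with left limits. We call $u:I\to\mathbb R$ a *fit to $N$* if:

1. The function $g(t)=u(t)+12t^2$ is convex. The points in the support of $dg'$ are called *knots*.
2. There is a locally Lipschitz $R\ge0$ that vanishes at every knot and satisfies
$$R'(t+)=\text{const}+\int_0^tu-N(t). \tag{1}$$

This definition is invariant under time shifts. If $u$ is a fit to $N$, then $u+m$ is a fit to $N(t)+mt$. The process $\zeta$ is a fit to $W$ on $\mathbb R$, with $R=H-Y$.

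At a knot $\tau$ we have $R'(\tau-)\le0\le R'(\tau+)$, and hence
$$|R'(\tau\pm)|\le|N(\tau)-N(\tau-)|. \tag{2}$$

Let $\ell$ exceed a large absolute constant. We call a fit *$\ell$-regular* if $|N(t)|\le\ell+|t|$ on $I$ and there are knots on both sides of $[-8\ell,8\ell]$. When $I=\mathbb R$, the first condition implies that the knots are unbounded in both directions. Otherwise $R(t)=-t^4+O(|t|^3)$ on a half-line, contradicting $R\ge0$.

**Lemma 1.** *Let $u$ be $\ell$-regular, and let $d=6\ell^{1/3}$. Every closed subinterval of $[-6\ell,6\ell]$ of length $d$ contains a knot. On $[-5\ell,5\ell]$ we have $|u|\le Cd^2$ and $|u'|\le Cd$, and the total variation of $u'$ is at most $C\ell$.*

*Proof.* Let $(a,b)$ be a maximal knot-free interval meeting $[-6\ell,6\ell]$, and let $D=b-a$. Its endpoints are knots. On $[a,b]$, the function $N$ and its left limits are bounded by $K=7\ell+D$. Define
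$$\mathcal M(\phi)=\phi\Big(\frac{a+b}2\Big)-\frac{\phi(a)+\phi(b)}2+\frac D8\big(\phi'(b-)-\phi'(a+)\big).$$
This functional annihilates cubics. Moreover, $\mathcal M(t^4)=D^4/16$ and $|\mathcal M(\int N)|\le 3DK/4$.

On $[a,b]$, the function $R+t^4+\int N$ is a cubic. By (2) and $R\ge0$, we have $\mathcal M(R)\ge-DK/2$. Therefore $D^3\le20(7\ell+D)$, which gives $D<d$.

By (1) and (2), the integral of $u$ between any two knots in $[-6\ell,6\ell]$ is $O(\ell)$. An interval of length $3d$ has knots in its first and last thirds, so it contains a point where $|u|\le C\ell/d\le Cd^2$. Now (E1) bounds $u$ and $u'$. The variation bound follows from $du'=dg'-24\,dt$ and $dg'\ge0$. ∎

### B. Effect of a Perturbation

**Proposition 1.** *Let $u_0,u_1$ be $\ell$-regular fits to $N_0,N_1$, and let $0\le\delta\le1$. Suppose that on $[-4\ell,4\ell]$,*
$$N_1(t)-N_0(t)=\int_0^t\rho+\Delta(t),\qquad|\rho|\le\delta,\quad|\Delta|\le\delta^{3/2}.$$
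*Then*
$$\int_{-\ell}^{\ell}|u_1-u_0|\le C\big(\ell^2\delta+e^{-\sqrt\ell}\big).$$

*Proof.* We may assume $\delta>0$. Put $w=u_1-u_0$, $r=R_1-R_0$ and $q=r'+\Delta$. By (1), $q$ is continuously differentiable, with $q'=w-\rho$.

We have $r\ge0$ at the knots of $u_0$ and $r\le0$ at the knots of $u_1$. By Lemma 1, any interval $J\subset[-4\ell,4\ell]$ of length $3d$ therefore contains zeros of $r$ in its first and last thirds. Between these zeros, $q$ and $\Delta$ have the same mean, so $|q|\le\delta$ somewhere in $J$. Integrating from these points gives
$$|q|+|r'|+|r|/d\le C\Big(\int_J|w|+d\delta\Big)\quad\text{on }J. \tag{3}$$

Fix $t_0\in[-\ell,\ell]$ and a small absolute constant $\varepsilon$, and let
$$\omega(t)=1/\cosh\big(\varepsilon(t-t_0)/d\big).$$
Let $\chi=\theta\omega$, where $\theta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-2\ell,2\ell]$, supported in $[-3\ell,3\ell]$, and satisfying $|\theta'|,|\theta''|\le1$. With $\eta=Ce^{-\varepsilon\ell/d}$, we have
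$$\omega\le\chi+\eta,\qquad|\chi'|\le(\varepsilon/d)\,\omega+\eta,\qquad|\chi''|\le(\varepsilon/d)^2\omega+\eta .$$

Each $R_i$ is nonnegative and vanishes on the support of $dg_i'$. Hence
$$\int\chi r\,dw'=-\int\chi R_1\,dg_0'-\int\chi R_0\,dg_1'\le0 .$$
The left side equals $-\int(\chi'r+\chi q-\chi\Delta)w'$. A second integration by parts yields
$$\int\chi w^2\le\int\chi\rho w-\int\chi\Delta w'-\int\big(\chi''r+\chi'(r'+q)\big)w. \tag{4}$$

Let $E=\int_{-4\ell}^{4\ell}\omega w^2$ and $s=\sqrt\delta$. We have
$$|w'(t)|\le\frac{|w(t)|+|w(t+s)|}{s}+\mathrm{TV}(w';[t,t+s]).$$
By Lemma 1, the first two terms on the right of (4) are thus at most
$$C\delta\int_{-4\ell}^{4\ell}\omega|w|+C\ell\delta^2\le E/4+C\ell\delta^2 .$$

For the last term, cover $[-3\ell,3\ell]$ by consecutive intervals $J$ of length $3d$. On each of them $\omega$ varies by a bounded factor, and (3) with the Cauchy–Schwarz inequality gives
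$$\int_J\Big(\frac{\varepsilon^2}{d^2}|r|+\frac\varepsilon d(|r'|+|q|)\Big)|w|\le C\varepsilon\Big(\int_Jw^2+d\delta^2\Big).$$
By Lemma 1 and (3), all terms containing $\eta$ are at most $\ell^C\eta$. Altogether,
$$E\le(1/4+C\varepsilon)E+C\ell\delta^2+\ell^C\eta .$$
For small $\varepsilon$, this gives $E\le C\ell\delta^2+Ce^{-c\ell^{2/3}}$. The proposition follows by summing over integers $t_0\in[-\ell,\ell]$ and applying Cauchy–Schwarz. ∎

## V. Analytical Results

### A. The Limiting Error Process

Take $\delta=0$ and $\ell\to\infty$ in Proposition 1. This shows that a path with $\sup_t(|N(t)|-|t|)<\infty$ has at most one fit on $\mathbb R$. Thus $\zeta=\zeta[W]$ is a function of the increments of $W$ that commutes with time shifts. In particular, $\zeta$ is stationary and ergodic.

For $p\ge1$, $b\in\mathbb R$ and integer $T\ge1$, define
$$S_T[W]=\int_0^T\big(|\zeta|^p-\mu_p\big)-bW(T).$$

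In the applications we take $\ell=\lceil(\log n)^3\rceil$. A *block system* consists of at most $n$ adjacent intervals $B_j=[z_j,z_j+\ell h_j)$ with $1/2\le h_{j+1}/h_j\le2$. We attach to block $j$ the processes
$$W_j(t)=h_j^{-1/2}\big(W(z_j+h_jt)-W(z_j)\big),\qquad\zeta_j=\zeta[W_j].$$

**Proposition 2.** *The limit $v_p(b)=\lim_{T\to\infty}\operatorname{var}(S_T)/T$ exists, and $0<v_p(b)<\infty$. Let $\gamma_j>0$ be deterministic weights on a deterministic block system, and let $\Gamma^2=\sum_j\gamma_j^2$. If $\max_j\gamma_j\le n^{-c}\Gamma$, then*
$$\frac1{\Gamma\sqrt\ell}\sum_j\gamma_jS_\ell[W_j]\to\mathcal N\big(0,v_p(b)\big)\quad\text{in distribution.}$$

*Proof.* We begin with a probabilistic form of Proposition 1.

**Lemma 2.** *Let each of $N_0,N_1$ be a Brownian motion plus a $\frac12$-Lipschitz function vanishing at $0$. Let $u_0,u_1$ be fits to them on $\mathbb R$. Every moment of $\sup_{[0,1]}|u_i|$ is bounded by a constant. If $N_0=N_1$ on $[-D,D]$, then*
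$$\Big\|\int_0^1|u_0|^p-\int_0^1|u_1|^p\Big\|_{L^2}\le Ce^{-c\sqrt D}.$$

*Proof.* For $\lambda>0$,
$$\Pr\Big(\sup_t\big(|W(t)|-|t|/2\big)>\lambda\Big)\le4e^{-\lambda}. \tag{5}$$
So for large $\lambda$, both fits are $\lambda$-regular outside an event of probability $8e^{-\lambda}$. Lemma 1 then gives the moment bounds, which also settle the second claim for bounded $D$. For large $D$, take $\lambda=D/4$. Apply Lemma 1 and Proposition 1 with $\delta=0$ when both fits are regular, and Cauchy–Schwarz otherwise. ∎

*Existence of the variance.* Write $S_T=\sum_{i=0}^{T-1}U_i$, where
$$U_i=\int_i^{i+1}|\zeta|^p-\mu_p-b\big(W(i+1)-W(i)\big).$$
Let $\mathcal F_A$ be generated by the increments of $W$ in $A$. Resampling the increments outside $[i-D,i+D]$ and applying Lemma 2, we get
$$\big\|U_i-\mathrm E[U_i\mid\mathcal F_{[i-D,i+D]}]\big\|_{L^2}\le Ce^{-c\sqrt D}. \tag{6}$$
Hence $|\operatorname{cov}(U_0,U_i)|\le Ce^{-c\sqrt{|i|}}$, and $v_p(b)=\sum_i\operatorname{cov}(U_0,U_i)$ is finite.

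*Positivity.* We first note that $\Pr(|\zeta(0)|<1/2)>0$. Otherwise, by stationarity and continuity, $\zeta$ would have constant sign and modulus at least $1/2$. But (1) and (2) give $\int_\tau^{\tau'}\zeta=W(\tau')-W(\tau)$ for knots $\tau<\tau'$. Letting $\tau'\to\infty$ contradicts $W(t)=o(t)$.

Let $K(m)=\mathrm E|\zeta(0)+m|^p-\mu_p-bm$. The inequality $|z+\frac12|^p+|z-\frac12|^p\ge2|z|^p$ is strict for $|z|<\frac12$. Hence $K(\frac12)+K(-\frac12)>0$, and we can fix $m=\pm\frac12$ with $K(m)>0$.

For a positive integer $L$, consider the i.i.d. variables
$$M_j=\exp\Big(m\big(W(jL+L)-W(jL)\big)-m^2L/2\Big).$$
By the Cameron–Martin theorem, $\mathrm E[U_iM_0]$ is the mean of $U_i$ when the drift $m\mathbf 1_{[0,L]}$ is added to $dW$. Use Lemma 2 to compare the resulting fit with $\zeta+m$ if $0\le i<L$, and with $\zeta$ otherwise. With $D_i=\operatorname{dist}(i,\{0,L\})$, this gives
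$$\mathrm E[U_iM_0]=K(m)\mathbf 1_{\{0\le i<L\}}+O\big(e^{-c\sqrt{D_i}}\big)$$
uniformly in $L$. Thus $A=\sum_{i\in\mathbb Z}\mathrm E[U_iM_0]=LK(m)+O(1)$, which is positive for a large fixed $L$.

By stationarity, $\mathrm E[S_TM_j]\to A$ as $jL$ and $T-jL$ both tend to infinity. Bessel's inequality for the orthogonal variables $M_j-1$ now gives
$$v_p(b)\ge\frac{A^2}{L\operatorname{var}(M_0)}>0 .$$

*Normality.* Let $S=S_\ell$, $S'=\mathrm E[S\mid\mathcal F_{[-\ell/4,5\ell/4]}]$ and $S''=\mathrm E[S\mid\mathcal F_{[0,\ell]}]$. By (6),
$$\|S-S'\|_{L^2}\le C\ell e^{-c\sqrt\ell},\qquad\|S-S''\|_{L^2}\le C.$$
The first bound is smaller than any power of $n$, so we may replace $S$ by $S'$ in the weighted sum. The variables $(S'-S'')[W_j]$ are centered and $1$-dependent, so their weighted sum has $L^2$ norm $O(\Gamma)=o(\Gamma\sqrt\ell)$.

Finally, the $S''[W_j]$ are i.i.d. and centered. Their variance is $\ell(v_p(b)+o(1))$ and their third absolute moment is $O(\ell^3)$. Lyapunov's condition holds because $\ell^{3/2}n^{-c}\to0$. ∎

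By (5), we may assume from now on that
$$|W_j(t)|\le(\ell+|t|)/2\quad\text{for all }j,t. \tag{7}$$
This fails with probability at most $4ne^{-\ell/2}$.

### B. Convex Regression

**Theorem 1.** *In the regression model, let*
$$A_p=\mu_p\,\sigma^{4p/5}\int_0^1\kappa^{p/5},\qquad\tau_p^2=v_p(0)\,\sigma^{(8p+2)/5}\int_0^1\kappa^{2(p-1)/5}.$$
*If $1\le p<9/4$, then*
$$n^{1/10}\big(n^{2p/5}L_{n,p}-A_p\big)\to\mathcal N(0,\tau_p^2)\quad\text{in distribution}, \tag{8}$$
*and $n^{2p/5}\,\mathrm EL_{n,p}=A_p+o(n^{-1/10})$. If $p\ge9/4$, then (8) is false.*

*Remarks.*

1. The mean squared error is asymptotic to $\mu_2\sigma^{8/5}n^{-4/5}\int_0^1(f''/24)^{2/5}$.
2. For $p=1$, the limiting variance is $v_1(0)\sigma^2$ for every $f$ in the model.

*Proof.* Let $e_i=\hat f(x_i)-f(x_i)$. By strong approximation and Bernstein's inequality, the following hold with probability $1-O(n^{-10})$:
$$\sup_{x\in[0,1]}\Big|\frac1n\sum_{x_i\le x}\xi_i-\frac{\sigma W(x)}{\sqrt n}\Big|\le\frac{C\log n}n,\qquad\Big|\sum_{i\in J}\xi_i\Big|\le C\sqrt{|J|}\log n. \tag{9}$$
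Here $J$ ranges over all runs of consecutive indices. We work on the event where (7) and (9) hold. Define
$$R(x)=\frac1n\sum_i(e_i-\xi_i)(x-x_i)_+ .$$
Perturbing $\hat f$ by affine functions and by $(x-\cdot)_+$ shows that $R\ge0$. It also shows that $R$ vanishes at the knots of $\hat f$ and outside $(x_1,x_n)$. We count $x_1$ and $x_n$ as knots. The next lemma gives rough bounds that hold up to the boundary.

**Lemma 3.** *Consecutive knots are at most $Cn^{4/5}\log n$ indices apart. On every run of $\tilde O(n^{4/5})$ indices, $\sum e_i^2=\tilde O(1)$.*

*Proof.* If $v$ is a convex or concave sequence on a run, then
$$\Big|\sum\xi_iv_i\Big|\le C(\log n)^{3/2}\|v\|_2. \tag{10}$$
To see this, split $v$ into at most four monotone pieces of constant sign. On a nonnegative nonincreasing piece, indexed from $1$, summation by parts and (9) give the bound $C\log n\sum_kv_k(\sqrt k-\sqrt{k-1})$. Cauchy–Schwarz then gives (10). The other pieces are symmetric.

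Let $x_a<x_b$ be knots. Since $R'(x-)\le0\le R'(x+)$ at a knot, the second derivative of $R\,\mathbf 1_{[x_a,x_b]}$ is
$$\frac1n\sum_{i=a}^b\alpha_i(e_i-\xi_i)\delta_{x_i}$$
for some $\alpha_i\in[0,1]$. Here $\alpha_i=1$ if $a<i<b$ or $i\in\{1,n\}$. For Lipschitz convex $g$, integration by parts gives
$$\sum_{i=a}^b\alpha_i(e_i-\xi_i)g(x_i)=n\int_{x_a}^{x_b}R\,dg'\ge0, \tag{11}$$
with equality if $g-\hat f$ is affine. Write $\|v\|_\alpha^2=\sum\alpha_iv_i^2$. Bounding the two end terms by (9), we see that (10) also holds with the weights $\alpha_i$ on both sides.

Suppose the two knots are consecutive. Taking $g=\hat f$ and $g=f$ in (11) gives $\|e\|_\alpha^2\le\sum\alpha_i\xi_ie_i$. Since $e$ is concave on this run, $\|e\|_\alpha^2\le C(\log n)^3$. On the other hand, (E2) gives $\|e\|_\alpha^2\ge c(b-a)^5/n^4$ when $b-a\ge10$. This proves the first claim.

For the second claim, enlarge the run to knots with $b-a=\tilde O(n^{4/5})$, so that $\alpha_i=1$ on the original run. Let $P$ be the tangent line of $f$ at $x_a$, so that $\|f-P\|_\alpha=\tilde O(1)$. Equality in (11) for $g=\hat f-P$, together with (10), gives
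$$\|\hat f-P\|_\alpha\le\|f-P\|_\alpha+C(\log n)^{3/2}.$$
The triangle inequality completes the proof. ∎

*Interior blocks.* Define the local width and amplitude
$$h(z)=\big(\sigma^2/(n\kappa(z)^2)\big)^{1/5},\qquad a(z)=\kappa(z)h(z)^2=\sigma/\sqrt{nh(z)}.$$
Let $z_1=20\ell\max h$ and $z_{j+1}=z_j+\ell h_j$, where $h_j=h(z_j)$ and $a_j=a(z_j)$. Keep the blocks contained in $[z_1,1-z_1]$.

Let $Q_j$ be the quadratic Taylor polynomial of $f$ at $z_j$. For $|t|<9\ell$, put
$$u_j(t)=\frac{(\hat f-Q_j)(z_j+h_jt)}{a_j},\qquad\rho_j(t)=\frac{(f-Q_j)(z_j+h_jt)}{a_j}=\tilde O(n^{-\beta/5}).$$
Then $u_j+12t^2$ is convex. With the residual $R(z_j+h_jt)/(a_jh_j^2)$, the function $u_j$ is a fit to
$$N_j(t)=W_j(t)+\int_0^t\rho_j+\Delta_j(t),\qquad\Delta_j=\tilde O(n^{-2/5}).$$
The term $\Delta_j$ collects two errors, each divided by $a_jh_j\asymp n^{-3/5}$. One is the coupling error in (9). The other comes from replacing $n^{-1}\sum e_i$ by $\int(\hat f-f)$. By the trapezoid rule and Lemma 3, it is $O(n^{-1}\max|e_i|+n^{-2})=\tilde O(n^{-1})$, where the maximum is over the window.

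By (7) and Lemma 3, both $u_j$ and $\zeta_j$ are $\ell$-regular. Apply Proposition 1 with $\delta=\tilde O(n^{-\beta/5})$, and use the uniform bound of Lemma 1. With $\gamma_j=a_j^ph_j$, we obtain
$$\int_{B_j}|\hat f-f|^p=\gamma_j\Big(\int_0^\ell|\zeta_j|^p+\tilde O(n^{-\beta/5})\Big).$$

Let $L^\circ$ be the part of $L_{n,p}$ that comes from design points in the blocks. By the slope bound of Lemma 1, it differs from $\sum_j\int_{B_j}|\hat f-f|^p$ by $\tilde O(n^{-2p/5-4/5})$. Riemann sums give
$$\mu_p\ell\sum_j\gamma_j=n^{-2p/5}\big(A_p+\tilde O(n^{-\beta/5})\big),\qquad v_p(0)\,\ell\,\Gamma^2\sim n^{-(4p+1)/5}\tau_p^2 .$$
Taking $b=0$ in the definition of $S_\ell$, we conclude that
$$L^\circ=n^{-2p/5}A_p+\sum_j\gamma_jS_\ell[W_j]+\tilde O(n^{-2p/5-\beta/5}). \tag{12}$$
We have $\beta>1/2$ and $\max_j\gamma_j/\Gamma=\tilde O(n^{-1/10})$. Proposition 2 therefore proves (8) with $L^\circ$ in place of $L_{n,p}$, for every $p\ge1$.

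*Boundary.* The remaining indices form two runs of length $\tilde O(n^{4/5})$. Lemma 3 and the comparison of $\ell_p$ and $\ell_2$ norms give
$$0\le L_{n,p}-L^\circ=\tilde O\big(n^{-2p/5-1/5}+n^{-1}\big). \tag{13}$$
For $p<9/4$ this is $o(n^{-2p/5-1/10})$, which proves (8).

The error bounds in (12) and (13) are deterministic on our event, and the sum in (12) has mean zero. The complementary event contributes negligibly to the mean, by Cauchy–Schwarz, Lemma 2 and the projection inequality $\|e\|_2\le\|\xi\|_2$. This proves the expansion of $\mathrm EL_{n,p}$.

*Sharpness.* Let $Z_n$ be the left side of (8), and let $Z_n^\circ$ be its analogue for $L^\circ$. From $R'(x_1+)\ge0$ we get $e_1\ge\xi_1$. For $p\ge9/4$, it follows that
$$Z_n-Z_n^\circ\ge n^{2p/5-9/10}(\xi_1)_+^p\ge(\xi_1)_+^p .$$
If (8) held, the nonnegative variable $\arctan Z_n-\arctan Z_n^\circ$ would have mean tending to zero. By tightness, $Z_n-Z_n^\circ$ would tend to zero in probability. This is impossible because $\Pr(\xi_1>0)>0$. ∎

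### C. Log-Concave Density Estimation

**Theorem 2.** *Let $s=\mathrm E\operatorname{sgn}\zeta(0)$. In the density model,*
$$\sqrt n\left(\int_{\mathbb R}|\hat f-f|-\mu_1n^{-2/5}\int_{\mathbb R}(f^3\kappa)^{1/5}\right)\to\mathcal N\big(0,v_1(s)\big)\quad\text{in distribution.}$$

*Remarks.*

1. The variance $v_1(s)$ is a positive universal constant.
2. The parameter $s$ appears because the sample size is fixed. This constraint shifts all the local errors in a common direction, which affects the loss at order $n^{-1/2}$ unless $s=0$.

*Proof.* We will need to linearize the absolute value, which the following lemma permits.

**Lemma 4.** $\Pr(\zeta(0)=0)=0$.

*Proof.* By (1) and (2), $W$ agrees with a $C^1$ function on the set of knots. If a knot $t$ is a Lebesgue density point of that set, then
$$\{t':|W(t')-W(t)|\le|t'-t|^{3/4}\}$$
has density one at $t$. For fixed $t$, the expected proportion of $[t-\varepsilon,t+\varepsilon]$ covered by this set is $O(\varepsilon^{1/4})$. By Fatou's lemma, density one has probability zero.

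Fubini's theorem and the Lebesgue density theorem now show that the knots form a null set almost surely. On each complementary interval, $\zeta$ is a parabola with at most two zeros. So $\{\zeta=0\}$ is a null set, and stationarity completes the proof. ∎

*Coupling.* Complete the bridge in the strong approximation to a Brownian motion, and change time by $F$. This gives a Brownian motion $W$ such that, uniformly in $x$,
$$F(x)-F_n(x)=\frac1{\sqrt n}\Big(\int_{-\infty}^x\sqrt f\,dW-F(x)G\Big)+O\Big(\frac{\log n}n\Big), \tag{14}$$
where $G=\int_{\mathbb R}\sqrt f\,dW$. We work on the event where (7) and (14) hold, $|G|\le\log n$, and
$$d_H^2:=\int(\hat f^{1/2}-f^{1/2})^2\le n^{-4/5}\log n .$$
Its probability tends to one.

*Tails.* The set $\mathcal A=\{f\ge n^{-1/4}\}$ is an interval. Within unit distance of it, $|V'|\le C\sqrt{\log n}$. For each $\lambda>0$, we have $\int_{\mathcal A^c}f^\lambda=O(n^{-\lambda/4})$. By Cauchy–Schwarz,
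$$\int_{\mathcal A^c}|\hat f-f|\le d_H\Big(d_H+2\Big(\int_{\mathcal A^c}f\Big)^{1/2}\Big)=\tilde O(n^{-21/40}). \tag{15}$$

*Blocks.* Define
$$h=(nf\kappa^2)^{-1/5},\qquad a=\kappa h^2=(nfh)^{-1/2}.$$
Starting from its left end, cover $\mathcal A$ by blocks with $z_{j+1}=z_j+\ell h(z_j)$. Let $f_j,h_j,a_j$ be the values at $z_j$, and put
$$\gamma_j=f_ja_jh_j=\sqrt{f_jh_j/n},\qquad m_j=\sqrt{f_jh_j}\,G,\qquad\Lambda=n^{1/25}\ell .$$
We have $h_j\le Cn^{-3/20}$ and $f_jh_j\le Cn^{-1/5}$. For $|t|\le10\Lambda$, we also have $f(z_j+h_jt)/f_j=1+\tilde O(h_j|t|)$.

*A rough bound.* Let $e_j(t)=(\hat V-V)(z_j+h_jt)/a_j$, which is $+\infty$ where $\hat f=0$. Since $f_jh_ja_j^2=1/n$ and $a_j\Lambda^2\to0$, the bound on $d_H$ gives
$$\int_{-10\Lambda}^{10\Lambda}\min(|e_j|,\Lambda^2)^2\le Cn^{1/5}\log n=o(\Lambda^5).$$
Every subinterval of length $\Lambda$ therefore contains a point where $|e_j|\le\Lambda^2$. By convexity of $\hat V$, the function $e_j$ is finite on $[-9\Lambda,9\Lambda]$, and $e_j''\ge-C$ there.

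By (E1), $|e_j|\le C\Lambda^2$ on $I=(-3\Lambda,3\Lambda)$, and so $\int_Ie_j^2=o(\Lambda^5)$. Wherever $\hat V$ is affine, $e_j''\le-c$. Thus (E2) forces a knot in each of $[-2\Lambda,-\Lambda]$ and $[\Lambda,2\Lambda]$.

*Comparison.* Let $Q_j$ be the quadratic Taylor polynomial of $V$ at $z_j$. On $I$, put
$$u_j(t)=\frac{(\hat V-Q_j)(z_j+h_jt)}{a_j},\qquad k_j(t)=\frac{(f-\hat f)(z_j+h_jt)}{f_ja_j},\qquad\rho_j=u_j-k_j .$$
In these coordinates $\hat f=f\exp(-a_je_j)$, so Taylor expansion gives
$$|\rho_j|=\tilde O\big(h_j|t|^3+h_j|t||e_j|+a_je_j^2\big). \tag{16}$$

Take as residual $(\gamma_jh_j)^{-1}\int_{-\infty}^{z_j+h_jt}(F_n-\hat F)$. By the characterization of the MLE and (14), $u_j$ is a fit on $I$ to
$$N_j(t)=W_j(t)-m_jt+\int_0^t\rho_j+\Delta_j(t),\qquad\Delta_j(t)=\tilde O\big(h_j(1+t^2)\big).$$
To check the bound on $\Delta_j$, divide the increments of the three terms in (14) by $\gamma_j$:

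- The stochastic integral becomes $\int_0^t\sqrt{f/f_j}\,dW_j$. By integration by parts and (7), this is $W_j(t)+\tilde O(h_j(1+t^2))$.
- The term containing $G$ becomes $-m_jt+\tilde O(h_jt^2)$.
- The coupling error becomes $O(a_j\log n)=\tilde O(h_j^2)$.

On $I$, the rough bound and (16) give $|\rho_j|+|\Delta_j|=\tilde O(n^{-3/100})$. Also, $|m_j|\le n^{-1/11}$ for large $n$. Hence $u_j$ is $\ell$-regular. So is $\zeta_j-m_j$, which is the fit to $W_j(t)-m_jt$.

Lemma 1 now gives $u_j=\tilde O(1)$ on $[-4\ell,4\ell]$, and the same bound follows for $e_j$. Both $\rho_j$ and $\Delta_j$ are therefore $\tilde O(h_j)$ there. Proposition 1 with $\delta=\tilde O(h_j^{2/3})$ yields
$$\int_{B_j}|\hat f-f|=\gamma_j\int_0^\ell|k_j|=\gamma_j\Big(\int_0^\ell|\zeta_j-m_j|+\tilde O(h_j^{2/3})\Big).$$
The errors sum to $\tilde O\big(\int fah^{2/3}\big)=\tilde O(n^{-8/15})$. Together with (15), this gives
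$$\int_{\mathbb R}|\hat f-f|=\sum_j\gamma_j\int_0^\ell|\zeta_j-m_j|+o(n^{-1/2}). \tag{17}$$

*Removing the shifts.* For real $z$ and $m$,
$$\big||z-m|-|z|+m\operatorname{sgn}z\big|\le2|m|\,\mathbf 1_{\{|z|\le|m|\}}.$$
We have $\gamma_jm_j=n^{-1/2}G\pi_j/\ell$, where the weights $\pi_j=f_j|B_j|$ have sum tending to one. By Lemma 4 and the mean ergodic theorem, respectively,
$$\sum_j\frac{\pi_j}\ell\int_0^\ell\mathbf 1_{\{|\zeta_j|\le n^{-1/11}\}}\to0,\qquad\sum_j\frac{\pi_j}\ell\int_0^\ell\operatorname{sgn}\zeta_j\to s$$
in $L^1$. Hence the sum in (17) equals
$$\sum_j\gamma_j\int_0^\ell|\zeta_j|-\frac{sG}{\sqrt n}+o_P(n^{-1/2}).$$

The step function $\sum_j\sqrt{f_j}\,\mathbf 1_{B_j}$ converges to $\sqrt f$ in $L^2(\mathbb R)$. Therefore $G/\sqrt n=\sum_j\gamma_jW_j(\ell)+o_P(n^{-1/2})$. Taking $p=1$ and $b=s$ in the definition of $S_\ell$, we arrive at
$$\int_{\mathbb R}|\hat f-f|=\mu_1\ell\sum_j\gamma_j+\sum_j\gamma_jS_\ell[W_j]+o_P(n^{-1/2}).$$

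The quantity $\ell\sum_j\gamma_j$ is a Riemann sum for $\int fa=n^{-2/5}\int(f^3\kappa)^{1/5}$. Its error is $\tilde O(\int fah)=\tilde O(n^{-3/5})$ on the blocks and $O(n^{-11/20})$ on the tails. Finally, $\ell\Gamma^2=n^{-1}\sum_j\pi_j\sim1/n$ and $\max_j\gamma_j/\Gamma=\tilde O(n^{-1/10})$. The theorem follows from Proposition 2. ∎

## References

[1] P. Groeneboom, G. Jongbloed, and J. A. Wellner, "A canonical process for estimation of convex functions: the 'invelope' of integrated Brownian motion $+t^4$," *Ann. Statist.*, vol. 29, 2001.

[2] P. Groeneboom, G. Jongbloed, and J. A. Wellner, "Estimation of a convex function: characterizations and asymptotic theory," *Ann. Statist.*, vol. 29, 2001.

[3] F. Balabdaoui, K. Rufibach, and J. A. Wellner, "Limit distribution theory for maximum likelihood estimation of a log-concave density," *Ann. Statist.*, vol. 37, 2009.

[4] L. Dümbgen and K. Rufibach, "Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency," *Bernoulli*, vol. 15, 2009.

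[5] L. Dümbgen, S. Freitag, and G. Jongbloed, "Consistency of concave regression with an application to current-status data," *Math. Methods Statist.*, vol. 13, 2004.

[6] A. Guntuboyina and B. Sen, "Global risk bounds and adaptation in univariate convex regression," *Probab. Theory Related Fields*, vol. 163, 2015.

[7] P. C. Bellec, "Sharp oracle inequalities for least squares estimators in shape restricted regression," *Ann. Statist.*, vol. 46, 2018.

[8] C. R. Doss and J. A. Wellner, "Global rates of convergence of the MLEs of log-concave and $s$-concave densities," *Ann. Statist.*, vol. 44, 2016.

[9] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, vol. 44, 2016.

[10] P. Groeneboom, "Estimating a monotone density," in *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, 1985.

[11] P. Groeneboom, G. Hooghiemstra, and H. P. Lopuhaä, "Asymptotic normality of the $L_1$ error of the Grenander estimator," *Ann. Statist.*, vol. 27, 1999.

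[12] V. N. Kulikov and H. P. Lopuhaä, "Asymptotic normality of the $L_k$-error of the Grenander estimator," *Ann. Statist.*, vol. 33, 2005.

[13] C. Durot, "On the $\mathbb L_p$-error of monotonicity constrained estimators," *Ann. Statist.*, vol. 35, 2007.

[14] H. P. Lopuhaä and E. Musta, "Central limit theorems for the $L_p$-error of smooth isotonic estimators," arXiv:1805.12430, 2018.

[15] F. Balabdaoui, S. Foucart, and J. A. Wellner, "On the Hermite spline conjecture and its connection to $k$-monotone densities," arXiv:1301.3190, 2013.

[16] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, vol. 42, 2014.

[17] L. Goldstein, I. Nourdin, and G. Peccati, "Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula," *Ann. Appl. Probab.*, vol. 27, 2017.

[18] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

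[19] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's and the sample DF, I and II," *Z. Wahrsch. Verw. Gebiete*, vol. 32, 1975, and vol. 34, 1976.
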